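# A Short Convergence Proof for Mirrored Stein Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence guarantee of Shi, Liu, and Mackey for sampling with mirrored Stein operators. The original argument rests on a theorem of Gorham and Mackey, whose proof uses bounds for the Stein equation and Bessel function estimates. We replace that theorem with a direct construction of test functions from one Gaussian vector with a Gamma-distributed variance. We also derive the descent inequality for the Kullback–Leibler (KL) divergence from an integration by parts and a scalar inequality, and the result permits twice the original step size. The same arguments show that Mirrored Stein Variational Gradient Descent with a suitable kernel converges for every target with a Lipschitz dual score, including all Dirichlet distributions.

## 1 Introduction

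A sampler for a constrained distribution must keep its particles in the domain while moving them toward the target. Shi et al. (2022) achieve this by performing Stein updates (Liu & Wang, 2016) in the dual space of a mirror map. Their main theoretical result is a convergence guarantee in three parts:

- The particle system approaches an infinite-particle limit (their Thm. 6).
- This limit decreases the KL divergence at a rate set by the mirrored kernel Stein discrepancy, or MKSD (their Thm. 7).
- For an inverse multiquadric (IMQ) kernel, a vanishing MKSD forces weak convergence to the target (their Thm. 8).

Most of the difficulty lies in the last part, which they obtain by citing Gorham & Mackey (2017, Thm. 8).

In this work, we prove all three parts from textbook facts. The main simplification comes from writing the IMQ kernel as the characteristic function of a random frequency $W$, up to a constant. Averages of $\cos(W^\top x)$ and $\sin(W^\top x)$ with square-integrable weights are then admissible test functions. One choice of weight shows that mass cannot escape to infinity, and a second identifies the limit.

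Sec. 2 fixes the setting, and Sec. 3 transfers the mirrored Stein operator to dual coordinates. We state the guarantees in Sec. 4 and compare the proofs with earlier ones in Sec. 5. Complete proofs are in Apps. A and B.

**Related work.** Gorham & Mackey (2017) prove convergence control by approximating solutions of the Stein equation. This requires the regularity bounds of Gorham et al. (2019), which build on reflection couplings (Eberle, 2016). For tightness, their Lem. 16 places the field $-x(c^2+|x|^2)^{-r}$ in the IMQ Hilbert space using generalized Fourier transforms and Bessel functions. Barp et al. (2024) avoid the Stein equation through a general theory of separation for Schwartz distributions, but their IMQ tightness proof still invokes that lemma. We take the field from Gorham and Mackey and the distributional viewpoint from Barp et al. Our contribution is the short route to the required test functions. Its ingredients, Gaussian scale mixtures (Schoenberg, 1938) and random features (Rahimi & Recht, 2007), are well known.

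Our descent proof keeps the change of variables of Liu (2017), as Shi et al. do. Korba et al. (2020), Salim et al. (2022), and Sun & Richtárik (2022) instead differentiate the KL divergence twice along an interpolation. For scalar kernels, Liu et al. (2027) obtain the same smoothness constant as we do and prove discrepancy rates without transport inequalities. We claim no priority for that constant or for the determinant estimate behind it. The coupling in App. A.2 is due to Gorham et al. (2020), and the use of bounded KL divergence for tightness in App. A.5 follows Salim et al. (2022).

## 2 Background: Mirror Maps and Stein Updates

Let $p$ be a density on a closed convex set $\Theta\subseteq\mathbb R^d$. As in Shi et al. (2022), the mirror function $\psi$ is strongly convex and essentially smooth, and $(\nabla^2\psi)^{-1}$ is differentiable and Lipschitz. Thus $\nabla\psi$ is a $C^1$ diffeomorphism from the interior of $\Theta$ onto $\mathbb R^d$, with inverse $\nabla\psi^*$. All distributions on $\Theta$ are carried by its interior.

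A subscript $H$ denotes passage to the dual variable $x=\nabla\psi(\theta)$. For a distribution $q$, $q_H$ is its image under $\nabla\psi$. For a function $g$, $g_H\triangleq g\circ\nabla\psi^*$. With the convention $(\nabla g)_{ij}=\partial_i g_j$, the chain rule reads
$$\nabla g_H(x)=\nabla^2\psi(\theta)^{-1}\nabla g(\theta).\tag{1}$$
The density $p_H$ is positive and $C^1$, with score $s\triangleq\nabla\log p_H$. We write $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for weak convergence. The mirrored Stein operator of $p$ and the Langevin Stein operator of $p_H$ are
$$\mathcal Mg\triangleq\frac{\nabla\cdot\big(p\,(\nabla^2\psi)^{-1}g\big)}{p},\qquad \mathcal Sv\triangleq\frac{\nabla\cdot(p_Hv)}{p_H}=s^\top v+\nabla\cdot v .$$

Let $K$ be a matrix-valued kernel whose reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ consists of $C^1$ fields. By the reproducing property, the functionals $g\mapsto u^\top g(\theta)$ and $g\mapsto u^\top\partial_ig(\theta)$ are represented by $K(\cdot,\theta)u$ and $\partial_{\theta_i}K(\cdot,\theta)u$. Their squared norms are
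$$u^\top K(\theta,\theta)u\qquad\text{and}\qquad u^\top\nabla^2_{i,d+i}K(\theta,\theta)u,\tag{2}$$
where $\nabla^2_{i,d+i}$ differentiates once in the $i$-th coordinate of each argument. The discrepancy is
$$\mathrm{MKSD}_K(q,p)\triangleq\sup_{\|g\|_{\mathcal H_K}\le1}\mathbb E_q[\mathcal Mg],$$
with the supremum taken over those $g$ for which the expectation exists in $[-\infty,\infty]$.

The update direction is $g^*_{q,K}\triangleq\mathbb E_{\theta\sim q}[\mathcal MK(\cdot,\theta)]$, where $\mathcal M$ acts on rows. Whenever an update is performed, this integral is understood to exist in $\mathcal H_K$. Since $\mathcal MK(\cdot,\theta)$ represents $g\mapsto\mathcal Mg(\theta)$, we have $\mathbb E_q[\mathcal Mg]=\langle g,g^*_{q,K}\rangle_{\mathcal H_K}$. By Cauchy–Schwarz, $g^*_{q,K}$ is the maximizing direction (Thm. 3 of Shi et al.), and
$$\mathbb E_q[\mathcal Mg^*_{q,K}]=\|g^*_{q,K}\|_{\mathcal H_K}^2=\mathrm{MKSD}_K(q,p)^2.\tag{3}$$

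Given kernels $K_t$ and step sizes $\epsilon_t>0$, the mirrored update sends $q_{t,H}$ to its image $q_{t+1,H}$ under
$$x\mapsto x+\epsilon_t\,(g^*_{q_t,K_t})_H(x).$$
We write $q_t^n$ for the iterates started from an $n$-point empirical measure and $q_t^\infty$ for those started from a distribution $q_0^\infty$. Mirrored Stein Variational Gradient Descent (MSVGD) is the case $K_t=kI$ for a scalar kernel $k$.

## 3 Mirrored Stein Operators in Dual Coordinates

Up to sign, each Stein operator above is the adjoint of a gradient, and (1) says that the two gradients agree. Hence the operators agree too. This classical argument for Piola's identity, detailed in App. A.1, replaces the calculations with third derivatives of $\psi$ in Lems. 13 and 14 of Shi et al. (2022).

**Proposition 1 (Mirrored operators are dual Langevin operators).** *For every $C^1$ field $g$, $(\mathcal Mg)_H=\mathcal Sg_H$.*

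Applied to the rows of $K_t$, the proposition gives
$$(g^*_{q,K_t})_H(x)=\mathbb E_{Y\sim q_H}[F_t(x,Y)],\qquad F_t(x,y)\triangleq K_{t,H}(x,y)s(y)+\nabla_y\cdot K_{t,H}(x,y),\tag{4}$$
where $K_{t,H}(x,y)\triangleq K_t(\nabla\psi^*(x),\nabla\psi^*(y))$. For $K_t=kI$, this is Thm. 4 of Shi et al.

## 4 Convergence Guarantees

The next three theorems contain Thms. 6, 7, and 8 of Shi et al. (2022), in that order. The first, proved in App. A.2, concerns the limit of many particles. As in the original proof, the same kernels and step sizes drive both systems.

**Theorem 2 (Many-particle limit).** *Suppose that, for some $c_1,c_2>0$ and all $x,y$, the map $F_t(\cdot,y)$ is $c_1(1+|y|)$-Lipschitz and $F_t(x,\cdot)$ is $c_2(1+|x|)$-Lipschitz. If the Wasserstein distance $W_1(q^n_{0,H},q^\infty_{0,H})$ tends to $0$, then $W_1(q^n_{t,H},q^\infty_{t,H})\to0$ and $q_t^n\Rightarrow q_t^\infty$ for every $t$.*

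The second, proved in App. A.3, quantifies the progress made by one infinite-particle step.

**Theorem 3 (KL descent).** *Suppose that $s$ is $L$-Lipschitz and that*
$$|g_H(x)|^2\le a\|g\|^2_{\mathcal H_{K_t}},\qquad\|\nabla g_H(x)\|_F^2\le b\|g\|^2_{\mathcal H_{K_t}}\qquad\text{for all }g\in\mathcal H_{K_t},\ x\in\mathbb R^d.\tag{5}$$
*Let $v=(g^*_{q_t^\infty,K_t})_H$. If $\epsilon_t(\nabla v+\nabla v^\top)\succeq-I$ everywhere, then*
$$\mathrm{KL}(q^\infty_{t+1}\|p)\le\mathrm{KL}(q^\infty_t\|p)-\Big(\epsilon_t-\big(\tfrac{La}{2}+b\big)\epsilon_t^2\Big)\mathrm{MKSD}_{K_t}(q_t^\infty,p)^2 .$$
*When $\psi$ is $\alpha$-strongly convex, (5) holds with $a=\kappa_1$ and $b=\kappa_2/\alpha^2$, where*
$$\kappa_1\triangleq\sup_\theta\|K_t(\theta,\theta)\|_{\rm op},\qquad\kappa_2\triangleq\sum_{i=1}^d\sup_\theta\|\nabla^2_{i,d+i}K_t(\theta,\theta)\|_{\rm op}.$$

**Remark.** By (1), the step size condition of Shi et al. is $\epsilon_t\sup_x\|\nabla v+\nabla v^\top\|_{\rm op}<\frac12$. Their conclusion has $2\kappa_2/\alpha^2$ in place of $b$. Thm. 3 therefore has a weaker hypothesis and a stronger conclusion.

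The third, proved in App. A.4, concerns the dual IMQ kernel
$$k(\theta,\theta')=\kappa(\nabla\psi(\theta),\nabla\psi(\theta')),\qquad\kappa(x,y)=(c^2+|x-y|^2)^\beta,\qquad c>0,\ \beta<0.\tag{6}$$
The density $p_H$ is *distantly dissipative* if, for some $\delta>0$, we have $(s(x)-s(y))^\top(x-y)\le-\delta|x-y|^2$ whenever $|x-y|$ is sufficiently large.

**Theorem 4 (Vanishing MKSD implies weak convergence).** *Let $s$ be Lipschitz, let $k$ be as in (6), and let $(q_t)$ be any sequence of distributions with $\mathrm{MKSD}_{kI}(q_t,p)\to0$. Then $q_t\Rightarrow p$ under either of the following conditions:*

*(i) $p_H$ is distantly dissipative and $\beta\in(-1,0)$;*

*(ii) the sequence $(q_{t,H})$ is tight.*

Case (i) is the original theorem. Case (ii) lets us combine the three results without dissipativity, as we show in App. A.5.

**Corollary 5 (Convergence of MSVGD).** *Let $s$ be $L$-Lipschitz, let $\mathrm{KL}(q_0^\infty\|p)<\infty$, and let $q^\infty_{0,H}$ have a finite first moment. Set $a=c^{2\beta}$ and $b=2|\beta|d\,c^{2\beta-2}$. Then MSVGD with kernel (6) and step sizes*
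$$\epsilon_t=\big(La+2b+2\sqrt b\,\mathrm{MKSD}_{kI}(q_t^\infty,p)\big)^{-1}$$
*satisfies $q_t^\infty\Rightarrow p$. If also $W_1(q^n_{0,H},q^\infty_{0,H})\to0$, then $\lim_{t\to\infty}\lim_{n\to\infty}\mathbb E_{q_t^n}[f]=\mathbb E_p[f]$ for all bounded continuous $f$.*

**Remark.** It matters here that (5) is stated in dual coordinates. For the kernel (6), $\kappa_2=2|\beta|c^{2\beta-2}\sum_i\sup_\theta|\nabla^2\psi(\theta)e_i|^2$. This is infinite whenever $\Theta\ne\mathbb R^d$, because $\nabla\psi$ blows up at the boundary. The constant $b$ stays finite.

**Remark.** For a Dirichlet$(\zeta)$ target with the negative entropy mirror function, $s_j=\zeta_j-\theta_j\sum_{i=1}^{d+1}\zeta_i$. This score is Lipschitz in $x$, so Cor. 5 applies. It is also bounded, so $p_H$ is not distantly dissipative, contrary to the remark after Thm. 8 of Shi et al.

## 5 Discussion

The table summarizes what the new proof removes.

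| Step | Earlier argument | Present argument |
|---|---|---|
| Passage to dual space | Index calculation with third derivatives of $\psi$ | Integration by parts |
| Jacobian term in the descent bound | Imported matrix log-determinant lemma | $\log(1+z)\ge z-z^2$, applied to real parts of eigenvalues |
| Tightness | Generalized Fourier transforms and Bessel estimates | Finiteness of one Gamma moment |
| Identification of the limit | Stein equation bounds, or general kernel separation theory | Density of band-limited functions |

The last two rows are the principal gain. The descent proof is shorter but retains Liu's outline, and we include the known coupling proof of Thm. 2 only for completeness.

Two limitations remain. First, Thm. 4 is qualitative, like the statement of Shi et al., whereas the longer argument of Gorham and Mackey also yields an explicit bound. Second, Thm. 2 compares systems with a common kernel. If each system builds its own adaptive kernel, one also needs a stability estimate for that construction, which neither the original proof nor ours provides.

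## A Proofs

### A.1 Proof of Prop. 1: Mirrored operators are dual Langevin operators

Let $\phi$ be a $C^1$ function with compact support in the interior of $\Theta$. Integration by parts in each space, with (1) in between, gives
$$\mathbb E_p[\phi\,\mathcal Mg]=-\mathbb E_p[\nabla\phi^\top(\nabla^2\psi)^{-1}g]=-\mathbb E_{p_H}[\nabla\phi_H^\top g_H]=\mathbb E_{p_H}[\phi_H\,\mathcal Sg_H].$$
The left side equals $\mathbb E_{p_H}[\phi_H(\mathcal Mg)_H]$, so $(\mathcal Mg)_H=\mathcal Sg_H$ almost everywhere. If $(\nabla^2\psi)^{-1}$ is $C^1$, both sides are continuous and the proof is complete.

In general, $p=(p_H\circ\nabla\psi)\det\nabla^2\psi$ shows that $G=p(\nabla^2\psi)^{-1}g$ is differentiable and locally Lipschitz, which suffices for the integration by parts. By the divergence theorem and a first-order expansion of $G$, the value $\nabla\cdot G(\theta)$ is the limit of the averages of $\nabla\cdot G$ over small balls centered at $\theta$. Its almost everywhere equality with the continuous function $p\cdot(\mathcal Sg_H)\circ\nabla\psi$ therefore holds everywhere. ∎

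### A.2 Proof of Thm. 2: Many-particle limit

Suppose $\delta_n\triangleq W_1(q^n_{t,H},q^\infty_{t,H})\to0$. Let $(X_n,X)$ be an optimal coupling and $(Y_n,Y)$ an independent copy. Since $X_n$ takes finitely many values, $m\triangleq\mathbb E|X|$ is finite, and $\mathbb E|Y_n|\le m+\delta_n$. The hypotheses give
$$|F_t(X_n,Y_n)-F_t(X,Y)|\le c_1(1+|Y_n|)|X_n-X|+c_2(1+|X|)|Y_n-Y|.$$
By (4) and independence,
$$W_1(q^n_{t+1,H},q^\infty_{t+1,H})\le\delta_n+\epsilon_t\big(c_1(1+m+\delta_n)+c_2(1+m)\big)\delta_n\to0.$$
Induction on $t$ proves the first claim. The second follows from the continuity of $\nabla\psi^*$. ∎

### A.3 Proof of Thm. 3: KL descent

Write $\epsilon=\epsilon_t$, $D=\mathrm{MKSD}_{K_t}(q_t^\infty,p)$, and $T(x)=x+\epsilon v(x)$. We may assume $\mathrm{KL}(q_t^\infty\|p)<\infty$, so $\mu=q^\infty_{t,H}$ has a density.

The symmetric part of $\epsilon\nabla v$ is at least $-\frac12I$. Hence $(x-y)^\top(T(x)-T(y))\ge\frac12|x-y|^2$, and $T$ is injective. For the same reason, the complex eigenvalues $\lambda_j$ of $\epsilon\nabla v(x)$ have real parts $z_j\ge-\frac12$. Unitary triangularization gives $\sum_j|\lambda_j|^2\le\epsilon^2\|\nabla v\|_F^2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$,
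$$\log|\det\nabla T|=\sum_j\log|1+\lambda_j|\ge\sum_j(z_j-z_j^2)\ge\epsilon\,\nabla\cdot v-\epsilon^2\|\nabla v\|_F^2.$$
Because $s$ is $L$-Lipschitz, we also have
$$\log p_H\circ T-\log p_H\ge\epsilon\,s^\top v-\tfrac L2\epsilon^2|v|^2.$$
The density $\mu'$ of $q^\infty_{t+1,H}$ satisfies $(\mu'\circ T)\,|\det\nabla T|=\mu$. Moreover, $|v|^2\le aD^2$ and $\|\nabla v\|_F^2\le bD^2$ by (3) and (5). Adding the two displays therefore gives
$$\Big(\log\frac{\mu'}{p_H}\Big)\circ T\le\log\frac{\mu}{p_H}-\epsilon\,\mathcal Sv+\epsilon^2\big(\tfrac{La}2+b\big)D^2.$$
Integrate against $\mu$. The KL divergence is invariant under the bijection $\nabla\psi$, and $\mathbb E_\mu[\mathcal Sv]=D^2$ by Prop. 1 and (3). This proves the descent inequality.

For the last claim, apply Cauchy–Schwarz with the norms (2) and maximize over unit vectors $u$. This gives $|g|^2\le\kappa_1\|g\|^2_{\mathcal H_{K_t}}$ and $\|\nabla g\|_F^2=\sum_i|\partial_ig|^2\le\kappa_2\|g\|^2_{\mathcal H_{K_t}}$. Then (5) follows from (1) and $\|(\nabla^2\psi)^{-1}\|_{\rm op}\le1/\alpha$. ∎

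### A.4 Proof of Thm. 4: Vanishing MKSD implies weak convergence

Write $\mu_t=q_{t,H}$, $\gamma=-\beta$, and $\mathcal H=\mathcal H_{\kappa I}$. Since $\nabla\psi$ is a bijection, $g\mapsto g_H$ is an isometry from $\mathcal H_{kI}$ onto $\mathcal H$. Prop. 1, applied to $\pm v$, thus gives
$$\mathbb E_{\mu_t}[\mathcal Sv]\to0\quad\text{for every }v\in\mathcal H\text{ with }\mathcal Sv\text{ bounded below}.\tag{7}$$

Let $\tau$ be Gamma distributed with shape $\gamma$ and rate $c^2$, and given $\tau$ let $W\sim\mathcal N(0,2\tau I)$. The Gaussian characteristic function and its gradient give
$$\mathbb E[\cos(W^\top x)\mid\tau]=e^{-\tau|x|^2},\qquad\mathbb E[W\sin(W^\top x)\mid\tau]=2\tau x\,e^{-\tau|x|^2}.\tag{8}$$
The Gamma integral gives, for every $r>0$,
$$\mathbb E\big[\tau^{r-\gamma}e^{-\tau|x|^2}\big]=\frac{c^{2\gamma}\,\Gamma(r)}{\Gamma(\gamma)}\,(c^2+|x|^2)^{-r}.\tag{9}$$
Taking $r=\gamma$ shows that $\kappa(x,y)=c^{-2\gamma}\,\mathbb E\cos(W^\top(x-y))$. By Lem. 6,
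$$x\mapsto\mathbb E\big[A\cos(W^\top x)+B\sin(W^\top x)\big]\ \text{ lies in }\mathcal H\text{ whenever }\mathbb E\big[|A|^2+|B|^2\big]<\infty.\tag{10}$$

**Condition (i) implies (ii).** Since $\gamma<1$, we can choose $r$ with $\frac{1+\gamma}2<r<1$. Take $A=0$ and $B=-\tau^{r-\gamma-1}W$. Then $\mathbb E|B|^2=2d\,\mathbb E[\tau^{2r-2\gamma-1}]$, which is finite because the exponent exceeds $-\gamma$. By (8) and (9), the field in (10) is a positive multiple of
$$v(x)=-x\,(c^2+|x|^2)^{-r},$$
so $v\in\mathcal H$. Dissipativity with $y=0$ gives $-x^\top s(x)\ge\frac\delta2|x|^2$ for large $|x|$. As $r<1$,
$$\mathcal Sv(x)=\frac{-x^\top s(x)-d}{(c^2+|x|^2)^r}+\frac{2r|x|^2}{(c^2+|x|^2)^{r+1}}\to\infty\qquad\text{as }|x|\to\infty.$$
The continuous function $\mathcal Sv$ is therefore bounded below and has compact sublevel sets. By (7) and Markov's inequality for $\mathcal Sv-\inf\mathcal Sv$, the sequence $(\mu_t)$ is tight.

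**Condition (ii) implies convergence.** By Prokhorov's theorem and the continuity of $\nabla\psi^*$, it suffices to show that each subsequential weak limit $\nu$ of $(\mu_t)$ equals $p_H$.

Let $v$ be a real Schwartz field with compactly supported Fourier transform. Then
$$v(x)=\int\big(f_1(\omega)\cos(\omega^\top x)+f_2(\omega)\sin(\omega^\top x)\big)\,d\omega\qquad\text{with }f_1,f_2\in C_c^\infty.$$
The density $w$ of $W$ is a mixture of centered isotropic Gaussian densities. It is positive and radially decreasing, so $1/w$ is bounded on compact sets. Thus (10), with $A=f_1(W)/w(W)$ and $B=f_2(W)/w(W)$, shows that $v\in\mathcal H$. Since $s$ grows at most linearly, $\mathcal Sv$ is bounded and continuous, and (7) gives
$$\mathbb E_\nu[\mathcal Sv]=0.\tag{11}$$

Such fields are dense in the Schwartz space, because $C_c^\infty$ is dense there and the Fourier transform is a homeomorphism. The left side of (11) is continuous on that space, again by the linear growth of $s$. Hence (11) holds for all Schwartz fields and, by mollification, for all compactly supported $C^1$ fields.

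Now take $v=\phi\,e_j/p_H$ with $\phi\in C_c^\infty$. Then (11) reads
$$\int\partial_j\phi\,\frac{d\nu}{p_H}=0\qquad(j=1,\dots,d).$$
The locally finite measure $\nu/p_H$ has zero distributional gradient, so it is a constant multiple of Lebesgue measure. Both $\nu$ and $p_H$ have mass one, so $\nu=p_H$. ∎

### A.5 Proof of Cor. 5: Convergence of MSVGD

Applying (2) to the kernel $\kappa I$ gives (5) with the stated $a$ and $b$. By Prop. 1, the functional $g\mapsto\mathcal Mg(\theta)$ then has norm at most $\sqrt a\,|s(x)|+\sqrt{db}$. The update therefore exists when $q^\infty_{t,H}$ has a finite first moment. It preserves this property because the displacement is bounded.

Let $D_t=\mathrm{MKSD}_{kI}(q_t^\infty,p)$. The chosen steps satisfy $\epsilon_t\|\nabla v+\nabla v^\top\|_{\rm op}\le2\epsilon_t\sqrt b\,D_t\le1$ and $(\frac{La}2+b)\epsilon_t\le\frac12$. By Thm. 3, the KL divergence is nonincreasing and
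$$\sum_t\frac{D_t^2}{La+2b+2\sqrt b\,D_t}\le2\,\mathrm{KL}(q_0^\infty\|p),$$
so $D_t\to0$. The data processing inequality for the event $E=\{|x|>R\}$ gives
$$q^\infty_{t,H}(E)\,\log\frac1{p_H(E)}\le\mathrm{KL}(q_0^\infty\|p)+\log2 .$$
Letting $R\to\infty$ shows that $(q^\infty_{t,H})$ is tight, and Thm. 4(ii) yields $q_t^\infty\Rightarrow p$.

Finally, $F_t(x,y)=\kappa(x,y)s(y)+\nabla_y\kappa(x,y)$. The kernel $\kappa$, its first two derivatives, and $|x-y|\,|\nabla_y\kappa(x,y)|$ are all bounded. Together with the Lipschitz property of $s$, which gives $|s(y)|\le|s(x)|+L|x-y|$, this verifies the hypotheses of Thm. 2. The iterated limit follows. ∎

## B Lemmas

The following fact about feature maps is standard.

**Lemma 6.** *Suppose $\kappa(x,y)=C\,\mathbb E\cos(W^\top(x-y))$ for a constant $C>0$ and a random vector $W$. If $A$ and $B$ are square-integrable $\mathbb R^d$-valued random vectors on the same probability space, then $x\mapsto\mathbb E[A\cos(W^\top x)+B\sin(W^\top x)]$ belongs to $\mathcal H_{\kappa I}$.*

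**Proof.** The features $\Phi(x)=\sqrt C\,(\cos(W^\top x),\sin(W^\top x))\in L^2\times L^2$ satisfy $\langle\Phi(x),\Phi(y)\rangle=\kappa(x,y)$. Hence $\kappa(\cdot,x)\mapsto\Phi(x)$ extends to a linear isometry $U$ from the scalar RKHS $\mathcal H_\kappa$ into $L^2\times L^2$. For any $h\in L^2\times L^2$, the function $U^*h\in\mathcal H_\kappa$ takes the value $\langle h,\Phi(x)\rangle$ at $x$. Choose $h=(A_j,B_j)/\sqrt C$ for each coordinate $j$. ∎
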